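# A Short Proof of a Corrected Complexity Theorem for the Accelerated Proximal Gradient Method with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the iteration complexity theorem of Zhu, Huang and Chen (2025) for the adaptive Nesterov accelerated proximal gradient method, adaNAPG. The theorem cannot be proved as printed: we show that it is false for every choice of the test parameters $\theta,\nu>0$. We give a short proof of a corrected theorem. It has the same problem class, step size, momentum and rates, and it requires sample sizes larger by the factor $2(1+\theta^2+\nu^2)$. The resulting variance tolerance is optimal up to a factor of four.

## 1. Introduction

Stochastic composite optimization minimizes the sum of a smooth function, whose gradient can only be sampled, and a convex regularizer. Regularized learning and constrained simulation optimization are typical instances. With exact gradients, the accelerated proximal gradient method solves such problems at the optimal first-order rate (Nesterov 2004, Beck and Teboulle 2009). With sampled gradients, it can lose this rate or diverge, even on quadratics (Assran and Rabbat 2020, Liu and Belkin 2020).

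*Adaptive sampling* keeps the variance of the estimator below a multiple of a squared stationarity measure (Byrd et al. 2012, Bollapragada et al. 2018). For smooth problems, Gupta et al. (2024) prove that Nesterov's method remains accelerated when this multiple is less than one and the step is small enough. For composite problems, Xie et al. (2024) measure stationarity by the mean of the sampled proximal step and analyze the method without momentum. Bollapragada and Gupta (2025) extend that approach to acceleration and biased estimators.

Zhu, Huang and Chen (2025), hereafter ZHC, measure stationarity by the true gradient mapping. Their main result, Theorem 1, asserts accelerated rates for arbitrary test parameters. Its proof consists of a descent lemma and a five-step estimate sequence argument. The proof of the descent lemma contains a sign error, and the theorem itself is false. Mishkin et al. (2024) announced the same linear rate for smooth problems and later withdrew the claim.

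This paper makes two contributions.

1. We prove the rates of ZHC for all $\theta,\nu>0$ after tightening their tests by a constant factor. The main step is a one-line chain of inequalities (Lemma 1). It implies that a sampled step satisfies, in expectation, the same inequality as an exact step. One potential function then handles the convex and strongly convex cases together, with no estimate sequence and no accumulated error terms.
2. We show that the tests must be tightened. Under the original tests, the claimed linear rate fails for every $\theta,\nu>0$, whatever step size and deterministic momentum are used. In the convex setting, adaNAPG can diverge whenever $\theta^2+\nu^2>1/2$.

Section 2 describes the algorithm and the claim of ZHC. Section 3 states the corrected theorem, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

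The problem is
$$
\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\}.
$$

**Assumption 1.** The function $h$ is proper, closed and convex, and $F$ has a minimizer $x^\star$. The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu\ge0$ and $L>0$. Thus, for all $x,y$,
$$
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{1}
$$

**Assumption 2.** At each $x$, the sample gradient $g(x,\xi)$ has mean $\nabla f(x)$ and finite variance.

These are the assumptions of ZHC. We write $\operatorname{prox}_{\alpha h}(v)$ for the minimizer of $h(\cdot)+\frac1{2\alpha}\|\cdot-v\|^2$.

### 2.1. Adaptive Sampling Scheme

**Algorithm 1.** Choose $x_0$, a step size $0<\alpha<1/L$ and $\gamma>0$. Set $q=\alpha\mu$, $x_{-1}=x_0$ and $\pi_{-1}=\sqrt{\alpha\gamma}$. For $n=0,1,\dots$, let $\pi_n\in(0,1)$ solve
$$
\pi_n^2=(1-\pi_n)\pi_{n-1}^2+q\pi_n, \tag{2}
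$$
and compute
$$
\beta_n=\frac{\pi_{n-1}(1-\pi_{n-1})}{\pi_{n-1}^2+\pi_n},\qquad
y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad
x_{n+1}=\operatorname{prox}_{\alpha h}\big(y_n-\alpha\hat\nabla f(y_n)\big).
$$

Equation (2) has exactly one root in $(0,1)$ because $q<1$. The estimator $\hat\nabla f(y_n)$ averages $K_n$ fresh independent sample gradients. The size $K_n$ is determined by the history $\mathcal F_n$ before these samples are drawn. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and define the noise, the gradient mapping and the sample gradient mapping by
$$
e_n=\hat\nabla f(y_n)-\nabla f(y_n),\qquad
G_n=\frac{y_n-\operatorname{prox}_{\alpha h}(y_n-\alpha\nabla f(y_n))}{\alpha},\qquad
\hat G_n=\frac{y_n-x_{n+1}}{\alpha}.
$$

Let $p_n$ be the unit vector along $\nabla f(y_n)$, or a fixed unit vector if this gradient vanishes. The two tests of ZHC require
$$
\mathbb E_n\langle e_n,p_n\rangle^2\le\theta^2\|G_n\|^2,\qquad
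\mathbb E_n\|e_n-\langle e_n,p_n\rangle p_n\|^2\le\nu^2\|G_n\|^2. \tag{3}
$$
Throughout, $s:=\theta^2+\nu^2$. Our analysis uses only the condition
$$
\mathbb E_n e_n=0,\qquad \mathbb E_n\|e_n\|^2\le\tau\|G_n\|^2\qquad\text{for all } n, \tag{4}
$$
where $\tau>0$. Assumption 2 and the sum of the two tests give (4) with $\tau=s$.

The method adaNAPG is Algorithm 1 with the tests (3) and $\alpha=[L(1+s)]^{-1}$. ZHC list $\pi_0$ as an input, but their proof fixes it through (2), with $\gamma=L$ if $\mu=0$ and $\gamma=\mu$ if $\mu>0$. We use the same initialization for adaNAPG. Put
$$
C(\gamma)=F(x_0)-F(x^\star)+\frac\gamma2\|x_0-x^\star\|^2,
$$
$$
C_1=C(L),\qquad C_2=\frac2\mu C(\mu),\qquad \rho=1-\sqrt{\frac{\mu}{L(1+s)}}.
$$
Theorem 1 of ZHC claims that adaNAPG satisfies
$$
\mathbb E F(x_n)-F(x^\star)\le\frac{4(1+s)}{(2\sqrt{1+s}+n)^2}\,C_1\qquad\text{if }\mu=0, \tag{5}
$$
$$
\mathbb E F(x_n)-F(x^\star)\le C_2\rho^n\quad\text{and}\quad\mathbb E\|x_n-x^\star\|^2\le C_2\rho^n\qquad\text{if }\mu>0. \tag{6}
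$$

## 3. Complexity Analysis

One inequality between the step size and the variance tolerance is enough to retain the classical deterministic bounds.

**Theorem 1 (Iteration Complexity).** *Let Assumption 1 and condition (4) hold, and let*
$$
\alpha L+2\tau\le1.
$$
*If $\mu=0$, then Algorithm 1 satisfies, for all $n\ge0$,*
$$
\mathbb E F(x_n)-F(x^\star)\le\frac{4\,C(\gamma)}{(2+n\sqrt{\alpha\gamma})^2}.
$$
*If $0<\mu\le\gamma$, then, for all $n\ge0$,*
$$
\frac\mu2\,\mathbb E\|x_n-x^\star\|^2\le\mathbb E F(x_n)-F(x^\star)\le C(\gamma)\,(1-\sqrt{\alpha\mu})^n.
$$

The values $\alpha L=1/(1+s)$ and $\tau=s/(2(1+s))$ satisfy the hypothesis with equality. Substituting them gives the corrected form of the theorem of ZHC.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\theta,\nu>0$ be arbitrary. Run adaNAPG with both right-hand sides in (3) divided by $2(1+s)$. If $\mu=0$, then (5) holds. If $\mu>0$, then*
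$$
\mathbb E F(x_n)-F(x^\star)\le\frac\mu2\,C_2\rho^n\qquad\text{and}\qquad\mathbb E\|x_n-x^\star\|^2\le C_2\rho^n.
$$

Corollary 1 differs from the printed claim in two ways.

- **The tests are tighter.** The left-hand sides of (3) are inversely proportional to the sample size. Hence, if $K_n$ samples pass the original tests, then $\lceil2(1+s)K_n\rceil$ samples pass the new ones.
- **The objective bound for $\mu>0$ carries the factor $\mu/2$.** For $\mu\le2$, it implies the printed bound. For $\mu>2$, the printed bound fails already at $n=0$: take $f(x)=\mu x^2/2$, $h(x)=M|x|$, $x_0=1$ and $M$ large.

When $s<1/2$, one may instead keep the original tests and take $\alpha=(1-2s)/L$. Theorem 1 then gives the same bounds with $1+s$ replaced by $1/(1-2s)$. Under either repair, the iteration complexity is $O(1/\sqrt\varepsilon)$ for convex $f$ and $O(\log(1/\varepsilon))$ for strongly convex $f$.

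## 4. Lower Bound Analysis

In the proof of their Lemma 2, ZHC substitute an upper bound on $\mathbb E_n\|\hat G_n\|^2$, their (20), into their (15). There this quantity has the negative coefficient $\alpha^2L/2-\alpha$, so the substitution is invalid. The next theorem shows that no other argument can establish their claim.

**Theorem 2 (Lower Bounds).** *Let $f(x)=\frac12\|x\|^2$, $h=0$, $L=1$ and $x_0\ne0$, so that $x^\star=0$ and $G_n=y_n$. Suppose that (4) holds with equality.*

*(i) For every step size $\alpha$ and every deterministic momentum sequence $\{\beta_n\}$,*
$$
\mathbb E\|x_n\|^2\ge\Big(\frac{\tau}{1+\tau}\Big)^n\|x_0\|^2.
$$

*(ii) If Algorithm 1 is run with $\mu=0$ and any $\gamma>0$, and if $(2+3\alpha)\tau>4-3\alpha$, then $\sup_n\mathbb E F(x_n)=\infty$.*

To apply the theorem to adaNAPG, take $d=2$, let $J$ be the rotation by a right angle, and set
$$
g(x,\xi)=x+\xi(\theta x+\nu Jx),\qquad \xi\sim\mathrm{Normal}(0,1).
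$$
Assumptions 1 and 2 hold, and $K_n=1$ passes both tests (3) with equality. Thus $\tau=s$ and $\alpha=1/(1+s)$.

With $\mu=1$, part (i) and the claim (6) would give
$$
\Big(1-\frac1{1+s}\Big)^n\le2\Big(1-\frac1{\sqrt{1+s}}\Big)^n,
\qquad\text{that is,}\qquad
\Big(1+\frac1{\sqrt{1+s}}\Big)^n\le2.
$$
This is false for large $n$; when $\theta=\nu=1$, it is false at $n=2$. Since $F=\frac12\|\cdot\|^2$, **both bounds in (6) fail for every $\theta,\nu>0$ and every $\pi_0$**, and they still fail if $C_2$ is enlarged. With $\mu=0$, the condition in part (ii) reduces to $2s>1$. Hence (5) fails whenever $\theta^2+\nu^2>1/2$.

Theorem 2 also shows that the tolerance $\tau_0=(1-\alpha)/2$ used in Corollary 1 is close to the largest possible. By part (i), the rate $\rho=1-\sqrt\alpha$ requires
$$
\tau\le\alpha^{-1/2}-1=\frac{2\tau_0}{\alpha+\sqrt\alpha}.
$$
This is at most $2\tau_0$ when $\alpha\ge1/2$, and its ratio to $\tau_0$ tends to one as $s\to0$. When $\alpha\le1/2$, part (ii) shows that (5) requires
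$$
\tau\le\frac{4-3\alpha}{2+3\alpha}\le2(1-\alpha)=4\tau_0.
$$
So no tolerance above $4\tau_0$ guarantees both rates.

## 5. Conclusions

The iteration complexity theorem of ZHC is false as printed. Its rates hold after a constant-factor increase in the sample sizes, and the proof then reduces to the deterministic one. We neither prove nor refute the convex bound (5) for the unmodified algorithm when $\theta^2+\nu^2\le1/2$. We also make no claim about the sample complexity and central limit theorems of ZHC, whose proofs use (6).

## Appendix A. Proofs in Section 3

Besides (1), we use three textbook facts (see Beck 2017):

- If $p=\operatorname{prox}_{\alpha h}(v)$, then $(v-p)/\alpha\in\partial h(p)$.
- If $a\in\partial h(x)$ and $b\in\partial h(y)$, then $\langle a-b,x-y\rangle\ge0$.
- The function $F$ is $\mu$-strongly convex, and hence $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$.

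### A.1. Auxiliary Lemmas

In this subsection we drop the index $n$ from $y_n,e_n,G_n,\hat G_n$. The first fact gives
$$
\hat G-\nabla f(y)-e\in\partial h(y-\alpha\hat G),\qquad G-\nabla f(y)\in\partial h(y-\alpha G). \tag{7}
$$

The conclusion of Lemma 1 is condition (3.6) of Xie et al. (2024), who derive it from a variance bound in terms of $\|\mathbb E_n\hat G\|^2$. We show that a bound in terms of the true gradient mapping suffices, with the same constant.

**Lemma 1.** *Under Assumption 1 and condition (4), $\mathbb E_n\langle e,\hat G\rangle\le\tau\,\mathbb E_n\|\hat G\|^2$.*

*Proof.* Let $w=\hat G-G$. Monotonicity of $\partial h$, applied to (7), gives $\|w\|^2\le\langle e,w\rangle$. Hence $\|w\|\le\|e\|$, so all conditional expectations below are finite. We have
$$
\mathbb E_n\|e\|^2
\le\frac{\tau}{1+\tau}\,\mathbb E_n\|G+e\|^2
\le\mathbb E_n\big[\tau\|\hat G\|^2+\|e-w\|^2\big]
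\le\mathbb E_n\big[\tau\|\hat G\|^2+\|e\|^2-\langle e,w\rangle\big].
$$
The first inequality is (4), since $\mathbb E_n\|G+e\|^2=\|G\|^2+\mathbb E_n\|e\|^2$. The second is the Cauchy–Schwarz inequality $\|a+b\|^2\le(\tau^{-1}+1)(\tau\|a\|^2+\|b\|^2)$ with $a=\hat G$ and $b=e-w$. The third is $\|w\|^2\le\langle e,w\rangle$. To finish, cancel $\mathbb E_n\|e\|^2$ and note that $\mathbb E_n\langle e,w\rangle=\mathbb E_n\langle e,\hat G\rangle$. ∎

Lemma 2 is the usual proximal gradient inequality, now in expectation. Its derivation from Lemma 1 follows Xie et al. (2024, Lemma 3.5), who treat $\mu=0$.

**Lemma 2.** *Under the hypotheses of Theorem 1, every $\mathcal F_n$-measurable $z\in\operatorname{dom}h$ satisfies*
$$
\mathbb E_n\Big[F(x_{n+1})+\frac1{2\alpha}\|x_{n+1}-z\|^2\Big]\le F(z)+\frac{1-q}{2\alpha}\|y-z\|^2.
$$

*Proof.* Recall that $x_{n+1}=y-\alpha\hat G$. The two sides of (1) and the first inclusion in (7) give
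$$
\begin{aligned}
f(x_{n+1})&\le f(z)+\langle\nabla f(y),x_{n+1}-z\rangle+\frac{L\alpha^2}2\|\hat G\|^2-\frac\mu2\|y-z\|^2,\\
h(x_{n+1})&\le h(z)+\langle\hat G-\nabla f(y)-e,\;x_{n+1}-z\rangle.
\end{aligned}
$$
Add these inequalities and take $\mathbb E_n$. The terms in $\nabla f(y)$ cancel. Expanding a square gives
$$
\langle\hat G,x_{n+1}-z\rangle=\frac{\|y-z\|^2-\|x_{n+1}-z\|^2}{2\alpha}-\frac\alpha2\|\hat G\|^2,
$$
while $\mathbb E_ne=0$ and Lemma 1 give
$$
\mathbb E_n\langle-e,x_{n+1}-z\rangle=\alpha\,\mathbb E_n\langle e,\hat G\rangle\le\alpha\tau\,\mathbb E_n\|\hat G\|^2.
$$
The total coefficient of $\mathbb E_n\|\hat G\|^2$ is $\frac\alpha2(\alpha L+2\tau-1)\le0$. Dropping this term proves the lemma. ∎

### A.2. Proof of Theorem 1

What remains is the deterministic potential argument of Beck and Teboulle (2009), in a form covering all $\mu\ge0$ as in Chambolle and Pock (2016). We give it in full.

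We may assume that $F(x_0)<\infty$ and, after translating, that $x^\star=0$ and $F(x^\star)=0$. Define
$$
z_n=(1-\pi_n)x_n,\qquad u_n=x_n-z_{n-1},\qquad V_n=F(x_n)+\frac1{2\alpha}\|u_n\|^2\ge0.
$$
Since $u_0=\pi_{-1}x_0$, we have $V_0=C(\gamma)$.

Fix $n\ge0$ and let $D=\pi_{n-1}^2+\pi_n$. Equation (2) says that $\pi_nD=\pi_{n-1}^2+q\pi_n$, or equivalently that $(1-\pi_n)D=(1-q)\pi_n$. By the definition of $y_n$,
$$
D(y_n-z_n)=\pi_nD\,x_n+\pi_{n-1}(1-\pi_{n-1})(x_n-x_{n-1})=\pi_{n-1}u_n+q\pi_nx_n.
$$
The Cauchy–Schwarz inequality therefore gives
$$
(1-q)\|y_n-z_n\|^2\le(1-q)\frac{\pi_{n-1}^2+q\pi_n}{D^2}\big(\|u_n\|^2+q\pi_n\|x_n\|^2\big)=(1-\pi_n)\big(\|u_n\|^2+q\pi_n\|x_n\|^2\big).
$$
Strong convexity on the segment from $x_n$ to $0$ gives
$$
F(z_n)\le(1-\pi_n)\Big(F(x_n)-\frac\mu2\pi_n\|x_n\|^2\Big).
$$
Insert these two bounds into Lemma 2 with $z=z_n$. The terms in $\|x_n\|^2$ cancel because $q=\alpha\mu$, leaving $\mathbb E_nV_{n+1}\le(1-\pi_n)V_n$. Hence
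$$
\frac\mu2\,\mathbb E\|x_n\|^2\le\mathbb E F(x_n)\le\mathbb E V_n\le C(\gamma)\prod_{i=0}^{n-1}(1-\pi_i).
$$

If $0<\mu\le\gamma$, then $\pi_{-1}^2\ge q$. By (2), each $\pi_i^2$ is a convex combination of $\pi_{i-1}^2$ and $q$. So $\pi_i\ge\sqrt q$ for all $i$, and the product is at most $(1-\sqrt{\alpha\mu})^n$.

If $\mu=0$, then $1-\pi_i=\pi_i^2/\pi_{i-1}^2$, so the product equals $\pi_{n-1}^2/\pi_{-1}^2$. Moreover, $\pi_{i-1}^{-2}=\pi_i^{-2}-\pi_i^{-1}\le(\pi_i^{-1}-\frac12)^2$. Taking square roots and summing gives
$$
\pi_{n-1}^{-1}\ge\pi_{-1}^{-1}+\frac n2. \tag{8}
$$
The product is therefore at most $4/(2+n\sqrt{\alpha\gamma})^2$. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Theorem 2(i)

Let $b=1-\alpha$ and $k=b^2+\alpha^2\tau$, and set
$$
X_n=\mathbb E\|x_n\|^2,\qquad Y_n=\mathbb E\|y_n\|^2,\qquad Z_n=\mathbb E\langle x_n,y_n\rangle.
$$
With $\beta=\beta_{n+1}$, the iteration is $x_{n+1}=by_n-\alpha e_n$ and $y_{n+1}=(1+\beta)x_{n+1}-\beta x_n$. Equality in (4) yields
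$$
\begin{aligned}
X_{n+1}&=kY_n,\\
Z_{n+1}&=(1+\beta)kY_n-\beta bZ_n,\\
Y_{n+1}&=(1+\beta)^2kY_n-2\beta(1+\beta)bZ_n+\beta^2X_n.
\end{aligned} \tag{9}
$$
Thus $X_n$ is the same for all estimators that satisfy (4) with equality, and we may choose a convenient one.

Take the estimator that returns $(1+\tau)y_n$ with probability $1/(1+\tau)$ and $0$ otherwise, independently at each step. Estimators that withhold the gradient in this way are a known device for lower bounds (see Arjevani et al. 2023). This one has mean $y_n$ and variance $\tau\|y_n\|^2$. With probability $(\tau/(1+\tau))^n$, it withholds the gradient in each of the first $n$ steps, and then $x_n=x_0$. ∎

### B.2. Proof of Theorem 2(ii)

Inequality (8) depends only on (2) and shows that $\pi_n\to0$. Hence
$$
\beta_n=\frac{1-\pi_{n-1}}{\pi_{n-1}+\sqrt{1-\pi_n}}\to1.
$$
Let $c=4b/(1+b)$, so that $0<c<2$ and $4b-cb=c$. By hypothesis,
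$$
\delta:=(5-2c)k-1=\frac{\alpha^2}{2-\alpha}\big[(2+3\alpha)\tau-(4-3\alpha)\big]>0.
$$
Fix $0<\epsilon<\min\{\delta/k,\,1-c/2\}$ and put $Q_n=(1-\epsilon)X_n+Y_n-cZ_n$. We have $|Z_n|\le(X_n+Y_n)/2$, and $X_n>0$ by part (i). Therefore
$$
0<Q_n\le2(X_n+Y_n).
$$
The coefficients in (9) converge to their values at $\beta=1$. Substituting those values gives
$$
Q_{n+1}-Q_n=\epsilon X_n+(\delta-\epsilon k)Y_n+o(1)\,(X_n+Y_n).
$$
So there is $\kappa>0$ with $Q_{n+1}\ge(1+\kappa)Q_n$ for all large $n$. It follows that $X_n+X_{n+1}/k=X_n+Y_n\to\infty$, and $\mathbb E F(x_n)=X_n/2$ is unbounded. ∎
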